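# On structure preserving piecewise linearization of piecewise analytic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The piecewise linearization generated by algorithmic differentiation is accurate to second order and Lipschitz continuous in the base point, but the model of a gradient need not be a gradient. We ask which differential constraints such a stable model can inherit. For continuous piecewise analytic functions and base points in a compact convex set, we show that it can inherit all affine constraints with constant coefficients on the Jacobian simultaneously. No transversality of the kinks is needed. The model is a signed sum of boundedly many iterated Bouligand derivatives at nearby points, with weights derived from Euler characteristics. As a consequence, every piecewise analytic $C^\nu$ function has stable Taylor models with error of order $\nu+2$ that are $C^\nu$ splines of degree $\nu+1$ on boundedly many polyhedra. An example shows that convex constraints on the Jacobian cannot always be inherited. The results assert existence and do not provide an efficient algorithm.

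**Keywords:** piecewise linearization; Bouligand derivative; conical Jacobian; Euler characteristic; Brianchon–Gram relation; gradient field; multivariate spline

## 1. Introduction and motivation

Many vector functions in scientific computing satisfy linear differential identities. Gradients have symmetric Jacobians, incompressible velocity fields have trace free ones, and electromagnetic fields in vacuum obey Maxwell's equations. The tangent of a smooth function satisfies every such identity automatically. This is why Newton's method for a gradient can be read as the search for a stationary point of a quadratic.

### 1.1 *Two ways to linearize a piecewise smooth function*

For a piecewise differentiable $F$ there are two established substitutes for the tangent at a base point $x$. The first is the *Bouligand tangent*
$$T_xF(y)\equiv F(x)+F'(x;y-x),$$
where $F'(x;\cdot)$ is the directional derivative. It inherits linear identities for the Jacobian. However, it ignores every kink that does not pass through $x$, so its error is not uniformly of second order.

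The second is the piecewise linearization $\Diamond_xF(y)\equiv F(x)+\Delta F(x;y-x)$ of Griewank [5]. One takes a program for $F$, replaces the smooth elementals by their tangents and retains all calls to **abs**. The number of pieces is bounded independently of $x$. In the sharpened form due to Griewank *et al.* [6, Proposition 3.2], the models $P_x=\Diamond_xF$ satisfy
$$\|P_x(y)-P_{\tilde x}(y)\|\le\gamma\,\|x-\tilde x\|\,\big(\|y-x\|+\|y-\tilde x\|\big).\tag{1}$$
We call a family with (1) and $P_x(x)=F(x)$ *stable*. Setting $\tilde x=y$ shows that stable models have an error of at most $\gamma\|y-x\|^2$.

### 1.2 *A gradient whose model is not a gradient*

With $u_+\equiv\max(u,0)$, the $C^1$ function $\frac12y_1(y_2)_+^2$ has the gradient
$$F(y)=\big(\tfrac12(y_2)_+^2,\ y_1(y_2)_+\big).$$
At $x=(0,\delta)$ with $\delta>0$, the rules of [5] yield
$$\Diamond_xF(y)=\big(\delta(y_2)_+-\tfrac12\delta^2,\ \delta y_1\big).$$
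Its Jacobian is unsymmetric for $y_2<0$, so the model has no potential.

Each of the two linearizations thus lacks a property of the other. We ask whether one can have both: *which constraints on the Jacobian of $F$ can be inherited by a stable model with boundedly many linear pieces?*

Even for gradients the answer is not obvious. Their models must be gradients of $C^1$ quadratic splines, and such splines may cease to exist when the partition is slightly perturbed, as on the Morgan–Scott triangulation [9]. Straightening curved kinks causes perturbations of just this kind.

### 1.3 *The signed sum idea*

Suppose $F$ has a single smooth kink, and let $z$ be the point on it nearest to $x$. Then one may take
$$P_x=T_xF+\big(T_zF-T_xT_zF\big).$$
The bracket vanishes near $x$ and supplies the missing kink. All three terms inherit the affine constraints on $\nabla F$, and their weights sum to one.

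Our main result, Proposition 3, says that this works for arbitrarily degenerate configurations of kinks. Every piecewise analytic $F$ has, on any compact convex subset of its open domain, stable models
$$P_x=\sum_j\lambda_j\,T_{w_j}T_{z_j}F,\qquad\sum_j\lambda_j=1,\tag{2}$$
with boundedly many terms and bounded weights. Hence all affine constraints with constant coefficients are inherited. Proposition 6 shows that 'affine' cannot be replaced by 'convex'.

### 1.4 *Related results*

For piecewise *linear* functions, exact decompositions into tangents are relatives of the Brianchon–Gram relation [14]. Zanotti [17] uses such a decomposition in the plane to construct small neural networks. We need an approximate version for curved kinks, uniformly over all scales and base points. Our tools are integration with respect to the Euler characteristic [12,15], half-open polyhedral decompositions [8], and dyadic partitions of unity in the manner of Whitney [16].

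Griewank, Streubel and Tischendorf [7] obtain expansions of arbitrary order for programs with **abs**. These have curved cells in general and are only guaranteed to be continuous. Cui *et al.* [1] study second order directional expansions at a fixed point. Floater and Hu [4] observe that piecewise Taylor expansion at the common vertex of a simplicial partition preserves smoothness. We know of no earlier stable model that preserves even the gradient property for this class of functions.

## 2. Tame piecewise differentiability and general assumptions

### 2.1 *The function class*

Let $\mathcal D\subset\mathbb R^n$ be open, bounded and convex, and let $\mathcal K\subset\mathcal D$ be compact and convex. Balls $B(x,r)$ are closed and Euclidean. We fix $r_0>0$ with $B(x,5r_0)\subset\mathcal D$ for all $x\in\mathcal K$.

We call $F:\mathcal D\to\mathbb R^m$ *tame* if it is continuous and
$$F(y)\in\{F_1(y),\dots,F_N(y)\}\quad\text{for }y\in\mathcal D,$$
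where the $F_i$ have Lipschitz continuous Jacobians and are definable in one o-minimal expansion of the real field [2]. Then $F$ is Lipschitz continuous [13]. It is also definable, because it equals a single $F_i$ on each cell of a decomposition adapted to the sets $\{F_i=F_j\}$.

The main examples are the *piecewise analytic* functions, which are locally continuous selections of finitely many real analytic functions. If $F$ has this property near $\mathcal K$, take for $\mathcal D$ the interior of a slightly larger polytope and multiply finitely many local selection functions by piecewise polynomial $C^2$ cut-offs. The products are definable in the structure $\mathbb R_{\rm an}$ [3]. This covers all programs built from **abs** and the standard analytic elementals of [5]. It does not cover user supplied oscillating elementals like $u^p\sin(1/u)$.

Throughout, $F$ is tame. The constants $C$, the symbol $\mathcal O$ and the word 'bounded' may depend on $F$, the $F_i$, $\mathcal D$, $\mathcal K$ and $r_0$. They never depend on points, radii or scale indices.

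### 2.2 *Facts from tame geometry*

We use the following results from [2, Chapters 3, 4, 7 and 8].

**(T1)** Definable subsets of $\mathbb R$ are finite unions of points and intervals, whose number is bounded in any definable family. Definable univariate functions are piecewise $C^1$ and piecewise monotone.

**(T2)** There is an integer valued, finitely additive Euler characteristic $\chi$ on definable sets. It equals $(-1)^d$ on open $d$-dimensional cells and agrees with the topological Euler characteristic on compact sets. In a definable family it takes finitely many values, each on a definable set of parameters.

**(T3)** If all fibres of a definable map have $\chi=0$, then so has its domain.

In particular, $\chi=0$ for half-open intervals and $\chi=1$ for nonempty compact convex definable sets.

### 2.3 *Piecewise linear functions and tangent types*

Piecewise linear functions are always continuous, defined on $\mathbb R^n$, and possibly nonhomogeneous. Such a function has *complexity* at most $H$ if it is affine on each chamber of an arrangement of at most $H$ hyperplanes. The arrangement partitions $\mathbb R^n$ into at most $3^H$ relatively open *faces*. Complexity is subadditive under linear combinations.

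The tangent $T_zF$ is a continuous selection of the affine maps $T_zF_i$ [13]. Each of its components is therefore a maximum of minima of the corresponding components of the $T_zF_i$ [11,13]. Thus $T_zF$ equals
$$L_{\Lambda,z}\equiv\Lambda(T_zF_1,\dots,T_zF_N)$$
for some $\Lambda$ from a finite list of componentwise max–min formulas. Let $E_\Lambda$ be the set of $z\in\mathcal D$ for which $\Lambda$ is the first valid formula. These *types* form a finite definable partition of $\mathcal D$.

All $L_{\Lambda,z}$ have complexity at most $mN^2$. With $F_\Lambda\equiv\Lambda(F_1,\dots,F_N)$, Taylor's theorem for the $F_i$ gives
$$\|L_{\Lambda,z}(y)-F_\Lambda(y)\|\le C\|y-z\|^2\quad\text{for }y,z\in\mathcal D.\tag{3}$$

#### 2.3.1 *Paper organization*

Section 3 approximates $F$ on a single ball by a signed sum of tangents. Section 4 introduces a linear localization operator and bounds its norm. Section 5 uses that operator to join the approximations at different scales. Section 6 gives applications, Section 7 gives limitations, and Section 8 concludes.

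## 3. A Taylor formula with Bouligand tangents

We first fix the argument $y$ and let the point of tangency vary.

**LEMMA 1** (Counting tangents) *Let $f$ be a component of $F$ or a scalar piecewise linear function, let $B$ be a ball in its domain, and let $y\in B$. If $T_zf(y)\ne\alpha$ for all $z\in B$, then*
$$\chi\{z\in B:T_zf(y)>\alpha\}=\mathbf 1[f(y)>\alpha].$$

*Proof* Call the set $Z$. On a ray $z=y+te$ with $t>0$, put $\phi(t)=f(y+te)$. Then
$$T_zf(y)=\phi(t)-t\,\phi'_-(t),$$
where $\phi'_-$ is the left derivative. By (T1), the bounded function $\phi'$ has one-sided limits, so this expression is left continuous in $t$. It never equals $\alpha$. Hence $Z$ meets the ray in finitely many intervals of the form $(t_1,t_2]$, each with $\chi=0$.

Applying (T3) to $z\mapsto(z-y)/\|z-y\|$ gives $\chi(Z\setminus\{y\})=0$. Finally, $y\in Z$ exactly when $f(y)>\alpha$. ∎

**PROPOSITION 1** (Taylor formula on a ball) *Let $B\subset\mathcal D$ be a ball of radius $r$. The integers $\chi_\Lambda\equiv\chi(E_\Lambda\cap B)$ are bounded and sum to one. For arbitrary points $z_\Lambda\in B$,*
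$$\Big\|F(y)-\sum_\Lambda\chi_\Lambda L_{\Lambda,z_\Lambda}(y)\Big\|\le Cr^2\quad\text{for }y\in B.$$
*In particular, choosing $z_\Lambda\in E_\Lambda\cap B$ for each type that meets $B$, we obtain*
$$F=\sum_\Lambda\chi_\Lambda\,T_{z_\Lambda}F+\mathcal O(r^2)\quad\text{on }B.\tag{4}$$

*Proof* The first assertion follows from (T2). Fix $y\in B$ and a component $f$ of $F$, and let $b_\Lambda$ be the corresponding component of $F_\Lambda(y)$. By (3),
$$|T_zf(y)-b_\Lambda|\le\varepsilon\equiv Cr^2\quad\text{for }z\in E_\Lambda\cap B.$$
Since $\sum\chi_\Lambda=1$, we have
$$\sum_\Lambda\chi_\Lambda b_\Lambda-f(y)=\int_{\mathbb R}\Big(\sum_\Lambda\chi_\Lambda\mathbf 1[b_\Lambda>\alpha]-\mathbf 1[f(y)>\alpha]\Big)\,d\alpha.\tag{5}$$
Suppose $\alpha$ is farther than $\varepsilon$ from every $b_\Lambda$. Then Lemma 1 applies, and its set is the union of the $E_\Lambda\cap B$ with $b_\Lambda>\alpha$. So the integrand vanishes at $\alpha$. The remaining $\alpha$ form a set of measure $\mathcal O(\varepsilon)$, on which the integrand is bounded. Hence (5) is $\mathcal O(r^2)$, and a second application of (3) completes the proof. ∎

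The approximation (4) has the desired structure, but its error need not decrease towards the centre of $B$. For comparison we also need models with the right error, which may be unstructured and unstable.

**LEMMA 2** (Comparison models) *For each $x\in\mathcal K$ there is a piecewise linear $M_x$ of bounded complexity with*
$$\|F(y)-M_x(y)\|\le C\|y-x\|^2\quad\text{for }y\in B(x,5r_0).$$
*In particular, $T_xM_x=T_xF$.*

*Proof* By (T1) and (T2) there are radii $0=t_0<\dots<t_J=5r_0$, with $J$ bounded, such that all $\chi(E_\Lambda\cap B(x,t))$ are constant for $t\in(t_{j-1},t_j)$. Let $A_j$ be the combination of the $L_{\Lambda,x}$ with these coefficients. By Proposition 1 and continuity,
$$\|F-A_j\|\le C_1t^2\quad\text{on }B(x,t),\quad\text{for }t_{j-1}\le t\le t_j.$$
Hence $\|A_{j+1}-A_j\|\le\eta_j\equiv2C_1t_j^2$ on $B(x,t_j)$. Let $s_j$ act componentwise as $u\mapsto\max(u-\eta_j,0)+\min(u+\eta_j,0)$, and set
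$$M_x\equiv A_1+\sum_{j=1}^{J-1}s_j\circ(A_{j+1}-A_j).$$
This function has bounded complexity. If $t_{i-1}\le\|y-x\|\le t_i$, the terms with $j\ge i$ vanish at $y$. Those with $j<i$ differ from $A_{j+1}(y)-A_j(y)$ by $\mathcal O(t_j^2)$. Thus $M_x(y)=A_i(y)+\mathcal O(\|y-x\|^2)$, which gives the assertion. ∎

## 4. Localization and polyhedral structure

The functions $s_j$ above destroy differential constraints, and so would multiplication by a cut-off. We need a localization that uses only tangents and linear combinations.

### 4.1 *Definition and structural properties*

Let $P$ be piecewise linear. The map $T_zP$ is the same for all $z$ in a face $\sigma$ of its arrangement, and we denote it by $T_\sigma P$. For a ball $B$, set
$$\mathcal E_BP\equiv\sum_\sigma\chi(\sigma\cap B)\,T_\sigma P.\tag{6}$$
By additivity of $\chi$, refining the arrangement does not change this sum. Hence $\mathcal E_B$ is a linear operator. It does not increase complexity.

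**LEMMA 3** (Reproduction and locality)

(i) *$\mathcal E_BP=P$ on $B$.*

(ii) *The coefficients in (6) sum to one and are bounded in terms of the number of hyperplanes. They depend only on which closed faces meet $B$.*

(iii) *If $x\in B$ and every closed face meeting $B$ contains $x$, then $\mathcal E_BP=T_xP$.*

*Proof* For (i), repeat the argument for (5) with the faces in place of the types and with $\varepsilon=0$. For (ii), note that
$$\sum_{\tau\subset\bar\sigma}\chi(\tau\cap B)=\chi(\bar\sigma\cap B)=\mathbf 1[\bar\sigma\cap B\neq\emptyset].$$
These equations determine the coefficients by induction on $\dim\sigma$. Their sum is $\chi(B)=1$. For (iii), apply (ii) to $B$ and to the ball $\{x\}$ of radius zero. ∎

### 4.2 *A bound independent of the shape of the pieces*

A function that is small on $B$ may have steep slopes on thin chambers. The individual terms of (6) are then large. The next result shows that they cancel once we average over the radius. Put
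$$\bar{\mathcal E}_{c,r}P\equiv\frac1r\int_r^{2r}\mathcal E_{B(c,t)}P\,dt.$$
This is still a combination of the finitely many $T_\sigma P$, with bounded coefficients that sum to one.

**PROPOSITION 2** (Boundedness of localization) *If $P$ has complexity at most $H$ and $\|P\|\le\mu$ on $B(c,2r)$, then*
$$\|\bar{\mathcal E}_{c,r}P(y)\|\le C_H\,\mu\,\big(1+\|y-c\|/r\big)\quad\text{for all }y\in\mathbb R^n,$$
*where $C_H$ depends only on $H$.*

*Proof* By continuity we may assume that $y$ lies on none of the hyperplanes. Write a closed chamber as $S=\{z:h_i(z)\ge0\text{ for all }i\}$, and let $\ell_S$ be the affine map that agrees with $P$ on $S$. The part of its boundary visible from $y$ is
$$V_S\equiv\{z\in S:h_i(z)=0\text{ for some }i\text{ with }h_i(y)<0\}.$$
Every $z$ lies in exactly one set $S\setminus V_S$, namely that of the chamber entered on moving from $z$ towards $y$. There we have $T_zP(y)=\ell_S(y)$. Consequently
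$$\mathcal E_BP(y)=\sum_S\big[\chi(S\cap B)-\chi(V_S\cap B)\big]\,\ell_S(y).\tag{7}$$
There are at most $2^H$ terms, and by inclusion–exclusion each bracket has modulus at most $2^H$.

The distances from $c$ to the closed faces divide $[r,2r]$ into at most $3^H+1$ intervals. Take $t<t'$ in the interior of one of them, and put $B=B(c,t)$ and $B'=B(c,t')$. We claim that a nonzero bracket in (7) implies
$$\|\ell_S(y)\|\le\mu\Big(1+\frac{2(\|y-c\|+2r)}{t'-t}\Big).\tag{8}$$
A nonzero bracket certainly implies $S\cap B\ne\emptyset$. For $z\in S$, let $\pi(z)$ be the last point of the segment from $z$ to $y$ that belongs to $S$. There are three cases.

*Case 1: $\pi(z)\notin B'$ for some $z\in S\cap B$.* The initial part of the segment, of length $t'-t$, lies in $S\cap B'$. There $\|\ell_S\|\le\mu$, and linear extrapolation to $y$ gives (8).

*Case 2: $\pi(S\cap B)\subset B'$ and $y\in S$.* Then $y\in S\cap B'$, so $\|\ell_S(y)\|\le\mu$.

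*Case 3: $\pi(S\cap B)\subset B'$ and $y\notin S$.* Now
$$\pi(z)=z+(y-z)\min_{i:\,h_i(y)<0}\frac{h_i(z)}{h_i(z)-h_i(y)}$$
is a continuous retraction of $S$ onto $V_S$. Hence the inclusion $V_S\cap B\hookrightarrow V_S\cap B'$ factors through the nonempty convex set $S\cap B$.

On the other hand, both spaces are finite unions of convex sets, obtained by intersecting the visible faces $S\cap\{h_i=0\}$ with $B$ or $B'$. Since the two balls meet the same closed faces, the same subfamilies have nonempty intersection. By induction with the Mayer–Vietoris sequence and the five lemma, the inclusion induces an isomorphism in homology.

Thus $V_S\cap B$ has the homology of a point, and the bracket equals $1-1=0$. So this case does not occur, and (8) is proved.

On an interval of length $g$, the function $\mathcal E_{B(c,t)}P$ does not depend on $t$, by Lemma 3(ii). We may therefore let $t'-t$ tend to $g$. The interval then contributes at most
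$$4^H\mu\,\big(g+2\|y-c\|+4r\big)/r$$
to the norm of the average. Summing over the intervals completes the proof. ∎

## 5. Model generation, approximation and stability

### 5.1 *Dyadic localization*

For $k\ge0$ let $r_k\equiv2^{-k}r_0$, and let $\Gamma_k$ be a maximal $r_k/32$-separated subset of $\mathcal K$. Normalizing the functions $(r_k/16-\|x-c\|)_+$ for $c\in\Gamma_k$ gives a partition of unity $\theta_{k,c}$ on $\mathcal K$. At each point boundedly many of them are nonzero, and
$$\sum_{c\in\Gamma_k}|\theta_{k,c}(x)-\theta_{k,c}(p)|\le C\|x-p\|/r_k.\tag{9}$$
For $x\in\mathcal K$ define the linear operators
$$\mathcal E^k_x\equiv\sum_{c\in\Gamma_k}\theta_{k,c}(x)\,\bar{\mathcal E}_{c,r_k},\qquad D^k_x\equiv\mathcal E^k_x-\mathcal E^{k+1}_x.$$

Let $x,p\in\mathcal K$ with $\|p-x\|\le r_k/8$, and let $j\in\{k,k+1\}$. Then $\mathcal E^j_p$ is an average of operators $\mathcal E_B$ with
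$$B(x,r_k/4)\subset B\subset B(x,3r_k).\tag{10}$$
By Lemma 3(i) it reproduces every piecewise linear function on $B(x,r_k/4)$. If $P$ has bounded complexity and $\|P\|\le\mu$ on $B(x,3r_k)$, then for all $y\in\mathbb R^n$
$$\|\mathcal E^j_pP(y)\|\le C\mu\,(1+\|y-x\|/r_k),\tag{11}$$
$$\|D^k_pP(y)\|\le C\mu\,\|y-x\|/r_k,\tag{12}$$
$$\|(\mathcal E^j_p-\mathcal E^j_x)P(y)\|\le C\mu\,\|p-x\|\,\|y-x\|/r_k^2.\tag{13}$$
Indeed, (11) follows from Proposition 2. The left sides of (12) and (13) vanish on $B(x,r_k/4)$. Outside that ball we have $1\le4\|y-x\|/r_k$, so Proposition 2 and (9) give the stated bounds.

### 5.2 *Critical scales and defining relations*

Fix for each $M_x$ an arrangement with boundedly many hyperplanes. Let $I(x)$ be the set of $k\ge0$ for which some closed face of this arrangement has a distance from $x$ in $[r_k/4,3r_k]$. Each face contributes at most four such *critical scales*, so the cardinality of $I(x)$ is bounded. By (10) and Lemmas 2 and 3,
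$$D^k_pM_x=0\quad\text{if }k\notin I(x)\text{ and }\|p-x\|\le r_k/8,\tag{14}$$
$$\mathcal E^k_xM_x=T_xF\quad\text{for all sufficiently large }k.\tag{15}$$

Call a pair $(k,c)$ with $c\in\Gamma_k$ *idle* if $k\notin I(p)$ for some $p\in\mathcal K\cap B(c,r_k/16)$. In that case choose one such $p$ and set $Q_{k,c}\equiv M_p$. Otherwise let $Q_{k,c}$ be the signed sum of tangents (4) for the ball $B(c,4r_k)$. In both cases $Q_{k,c}$ has bounded complexity and
$$\|Q_{k,c}-F\|\le Cr_k^2\quad\text{on }B(c,4r_k).\tag{16}$$
Our model is
$$P_x\equiv T_xF+\sum_{k\ge0}D^k_xQ^k_x,\qquad\text{where}\quad Q^k_x\equiv\sum_{c\in\Gamma_k}\theta_{k,c}(x)\,Q_{k,c}.\tag{17}$$

If $(k,c)$ is idle and $\theta_{k,c}(x)\ne0$, then $D^k_xQ_{k,c}=0$ by (14). So the unstructured comparison models contribute nothing to (17). If $k\notin I(x)$, then all pairs with $\theta_{k,c}(x)\neq0$ are idle. Therefore
$$D^k_xQ^k_x=0\quad\text{for }k\notin I(x),\tag{18}$$
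and the sum in (17) has boundedly many nonzero terms.

### 5.3 *The main result*

**PROPOSITION 3** (Stable models from Bouligand tangents) *Suppose $F$ is tame on $\mathcal D$ and $\mathcal K\subset\mathcal D$ is compact and convex. Then there are constants $H$ and $\gamma$ such that the following hold for all $x,\tilde x\in\mathcal K$.*

(i) *$P_x$ has a representation (2) with at most $H$ terms, $\sum|\lambda_j|\le H$, $z_j\in\mathcal D$ and $w_j\in\mathbb R^n$. On any ball $B(x,\rho)$ it has such a representation with all $z_j\in B(x,20\rho)$.*

(ii) *$P_x$ has complexity and Lipschitz constant at most $H$, and it coincides with $T_xF$ near $x$.*

(iii) *The stability estimate (1) holds for all $y\in\mathbb R^n$.*

(iv) *$\|F(y)-P_x(y)\|\le\gamma\|y-x\|^2$ for all $y\in\mathcal K$.*

*Proof* By Section 5.2, $P_x-T_xF$ is a combination, with bounded coefficients, of boundedly many functions $D^k_xT_zF$ with $z\in B(x,5r_k)$. By Lemma 3(ii), each of these is a combination of boundedly many $T_wT_zF$, with bounded coefficients that sum to zero. Since $T_xF=T_xT_xF$, we obtain (2). The function $D^k_xT_zF$ vanishes on $B(x,r_k/4)$. On $B(x,\rho)$ we may therefore omit all scales with $r_k\ge4\rho$, which proves (i).

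The affine pieces of $T_wT_zF$ are among the $T_zF_i$, so (ii) follows as well. Assertion (iv) is the case $\tilde x=y$ of (iii).

To prove (iii), put $d\equiv\|x-\tilde x\|>0$ and $R\equiv\|y-x\|+\|y-\tilde x\|\ge d$. If $d>r_0/8$, the Lipschitz bounds on $F$ and the models give $\|P_x(y)-P_{\tilde x}(y)\|=\mathcal O(R)=\mathcal O(dR)$. Otherwise choose $l\ge0$ with
$$r_l/16<d\le r_l/8.$$

*Fine scales.* Let $p\in\{x,\tilde x\}$. Telescoping (15) gives $T_pF=\mathcal E^l_pM_p-\sum_{k\ge l}D^k_pM_p$, and hence
$$P_p=\sum_{k<l}D^k_pQ^k_p+\mathcal E^l_pM_p+\sum_{k\ge l}D^k_p(Q^k_p-M_p).$$
By (16) and Lemma 2, $Q^k_p-M_p=\mathcal O(r_k^2)$ on $B(p,3r_k)$. By (12) with reference point $p$, the last sum is bounded at $y$ by
$$C\sum_{k\ge l}r_k\|y-p\|=\mathcal O(dR).$$
Moreover, $M_p-M_x=\mathcal O(d^2)$ on $B(x,3r_l)$. By (11), replacing $\mathcal E^l_pM_p$ with $\mathcal E^l_pM_x$ costs another $\mathcal O(dR)$. Telescoping once more, we find
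$$P_p(y)=\mathcal E^0_pM_x(y)+\sum_{k<l}D^k_p(Q^k_p-M_x)(y)+\mathcal O(dR).\tag{19}$$
The same comparison model $M_x$ now appears for both values of $p$.

*Coarse scales.* We subtract the two instances of (19). The leading terms differ by $\mathcal O(dR)$ according to (13), because $M_x$ is bounded on $B(x,3r_0)$. By (14) and (18), only the boundedly many $k\in I(x)\cup I(\tilde x)$ contribute to the sums. For each such $k<l$ the difference is
$$(D^k_x-D^k_{\tilde x})(Q^k_x-M_x)+D^k_{\tilde x}(Q^k_x-Q^k_{\tilde x}).$$
At $y$, the first summand is $\mathcal O(dR)$ by (13) with $\mu=Cr_k^2$. For the second, (9) and (16) give
$$Q^k_x-Q^k_{\tilde x}=\sum_c\big(\theta_{k,c}(x)-\theta_{k,c}(\tilde x)\big)(Q_{k,c}-F)=\mathcal O(d\,r_k)\quad\text{on }B(x,3r_k),$$
since this ball lies in $B(c,4r_k)$ for every contributing $c$. By (12), the second summand is also $\mathcal O(dR)$. ∎

By (ii)–(iv), the increments $P_x(x+\Delta x)-F(x)$ satisfy both estimates of [5, Proposition 1]. By (i), every Jacobian of the model is an affine combination of conical Jacobians of $F$ at nearby points, that is, of Jacobians of the $T_{z_j}F$.

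## 6. Applications of structure preserving linearization

### 6.1 *Linear differential constraints*

**PROPOSITION 4** (Inheritance of affine constraints) *Under the assumptions of Proposition 3, let $\mathcal A\subset\mathbb R^{m\times n}$ be any affine subspace with $\nabla F\in\mathcal A$ almost everywhere in $\mathcal D$. Then $\nabla P_x\in\mathcal A$ almost everywhere in $\mathbb R^n$, for every $x\in\mathcal K$.*

*Proof* The functions $h\mapsto[F(z+th)-F(z)]/t$ have Jacobians in $\mathcal A$ almost everywhere. As $t\searrow0$ they converge locally uniformly to $F'(z;\cdot)$. Their Jacobians therefore converge as distributions, and the affine equations defining $\mathcal A$ pass to the limit. Thus all $T_zF$, and likewise all $T_wT_zF$, have Jacobians in $\mathcal A$. Now apply (2). ∎

The construction does not refer to $\mathcal A$, so one family of models serves all such constraints at once. Gradient, Hamiltonian and divergence free fields receive models of the same kind. Continuous piecewise analytic solutions of the vacuum Maxwell equations are approximated to second order by exact piecewise linear weak solutions.

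### 6.2 *Taylor splines of maximal smoothness*

**PROPOSITION 5** (Spline Taylor theorem) *Let $\nu\ge0$, and let the scalar function $f$ be piecewise analytic and of class $C^\nu$ near the compact convex set $\mathcal K$. For each $x\in\mathcal K$ there is a $p_x\in C^\nu(\mathbb R^n)$ that is a polynomial of degree at most $\nu+1$ on each chamber of an arrangement of boundedly many hyperplanes, such that*
$$\|\nabla^jf(y)-\nabla^jp_x(y)\|\le C\|y-x\|^{\nu+2-j}\quad\text{for }y\in\mathcal K,\ 0\le j\le\nu.$$
*Moreover, for $x,\tilde x\in\mathcal K$ and $y\in\mathbb R^n$,*
$$|p_x(y)-p_{\tilde x}(y)|\le C\|x-\tilde x\|\big(\|y-x\|+\|y-\tilde x\|\big)^{\nu+1}.$$

*Proof* Locally, finitely many closed sets $\{f=f_i\}$ with analytic $f_i$ cover the domain, so the union of their interiors is dense. By continuity, $F\equiv\nabla^\nu f$ is a selection of the $\nabla^\nu f_i$. It is thus a piecewise analytic map into the symmetric $\nu$-tensors, and its derivative is almost everywhere a symmetric $(\nu+1)$-tensor.

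By Proposition 4, the derivative of $P_x$ has the same symmetry. The Poincaré lemma then yields $p_x\in C^\nu$ with $\nabla^\nu p_x=P_x$ and $\nabla^jp_x(x)=\nabla^jf(x)$ for $j<\nu$. It is a polynomial of degree at most $\nu+1$ on each chamber of $P_x$. Integrating Proposition 3(iv) along the segment from $x$ to $y$ gives the first estimate.

For the second, let $g=p_x-p_{\tilde x}$, with $d$ and $R$ as before. The first estimate gives $\nabla^jg(x)=\mathcal O(d^{\nu+2-j})$ for $j<\nu$. By (1), $\nabla^\nu g=\mathcal O(dR)$ on the segment from $x$ to $y$. Taylor's formula and $d\le R$ yield $g(y)=\mathcal O(dR^{\nu+1})$. ∎

No more smoothness can be asked of a spline of degree $\nu+1$, since a $C^{\nu+1}$ spline of that degree is a single polynomial.

### 6.3 *Optimization with cubic overestimation*

Let $f:\mathbb R^n\to\mathbb R$ be piecewise analytic and $C^1$, with a bounded level set $\{f\le f(x_0)\}$. Let $\mathcal K$ be a ball containing the unit neighbourhood of that set. Take the piecewise quadratic models and the constant $C$ of Proposition 5 with $\nu=1$. From $x$ we step to $x+h$, where $h$ globally minimizes $p_x(x+h)+q\|h\|^3$.

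For a sufficiently large fixed $q>C$, Proposition 3(ii) ensures $\|h\|\le1$. Since $p_x$ is differentiable, we have $\|\nabla p_x(x+h)\|=3q\|h\|^2$. Therefore
$$f(x+h)\le f(x)-(q-C)\|h\|^3,\qquad\|\nabla f(x+h)\|\le(3q+C)\|h\|^2.$$
Hence a point with $\|\nabla f\|\le\varepsilon$ is reached within $\mathcal O(\varepsilon^{-3/2})$ steps. This is the argument of Nesterov and Polyak [10], which now applies although the Hessian may jump. The count does not include the cost of generating or minimizing the models.

## 7. Limits of structure preservation

### 7.1 *Convex constraints*

Generalized Jacobians and bundle methods rely on convex combinations. One might hope that the Jacobians of a stable model could be taken from the convex hull of those of $F$. This is false.

**PROPOSITION 6** (Negative weights are necessary) *On the half plane $z_2>0$ let*
$$F(z)=\big(z_1^3,\ z_1^2z_2,\ z_1z_2^2,\ z_2^3,\ |z_1|\big),$$
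*and let $x=(\delta,1)$ with $0<\delta<1/4$. Suppose $P$ is piecewise linear with $P(y)-F(y)=o(\|y-x\|)$. Suppose also that, almost everywhere on $B(x,2\delta)$, its Jacobian is a convex combination of limiting Jacobians of $F$ at points of the half plane. Then*
$$\|F(y)-P(y)\|\ge\|y-x\|\quad\text{at }y=(-\delta,1).$$

*Proof* Consider a convex combination with positive weights $\lambda_j$ at points $z^{(j)}$, and put
$$W\equiv\sum_j\lambda_jz^{(j)}z^{(j)\top}=\begin{bmatrix}a&b\\b&c\end{bmatrix}.$$
The first four rows of the combination are
$$(3a,0),\quad(2b,a),\quad(c,2b),\quad(0,3c).$$
They depend linearly on $W$ and have rank two for every symmetric $W\ne0$. Jacobians of $P$ on chambers with a common facet differ by a matrix of rank at most one. So $W$ is the same on all chambers that meet the interior of $B(x,2\delta)$.

First order contact at $x$ gives $W=xx^\top$. For $v\perp x$ it follows that $\sum\lambda_j(v^\top z^{(j)})^2=0$. Hence every $z^{(j)}$ is a multiple of $x$, and the multiple is positive because $z^{(j)}_2>0$. The last row of the Jacobian is therefore always $(1,0)$. Thus the last component of $P$ equals $y_1$ on the ball, and its error at $(-\delta,1)$ is $2\delta$. ∎

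Letting $\delta\to0$, we see that no uniformly second order models inherit this convex constraint, however many pieces they have.

### 7.2 *The chain rule*

Unlike $\Diamond_xF$, the models (17) are not obtained by propagation through a program, and there is an elementary obstruction to doing so. Suppose a rule obeys the exact chain rule of [5] and linearizes the square by its tangent. Apply it to $F(x)=(|x|^2,x^2)$, whose Jacobian has equal rows. Preserving that constraint forces
$$2|x|\,\Delta\mathbf{abs}(x;\Delta x)=2x\,\Delta x.$$
For $x\neq0$ the absolute value would then be modelled by its tangent, which is not stable.

## 8. Summary, conclusions and outlook

For tame functions, stability and the preservation of affine Jacobian constraints are compatible. The Bouligand derivative at a single point misses the nearby kinks, but boundedly many of them, combined with signs, give a model that satisfies estimates of the same form as algorithmic piecewise linearization. For piecewise analytic functions this yields Taylor splines of maximal smoothness. In general one must give up both convex combinations and propagation by the chain rule.

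Several questions remain open. Our construction involves choices and nonlocal information about $F$, and we have not estimated the constant $H$. An efficient implementation, even for gradients, is still to be found. We also do not know whether definability can be dropped in Proposition 3. Finally, Proposition 6 leaves room for particular convex constraints. The most useful case to settle is whether a convex $f$ in Proposition 5 with $\nu=1$ always admits convex models.
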